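# One MCMC step is enough for stochastic EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic EM fits a latent variable model by alternately imputing the latent variables and maximizing the completed likelihood. Its large-sample theory assumes exact posterior draws. Implementations often keep one Markov chain per observation instead, and advance it by a single step per iteration. We prove a large-sample theory for this algorithm, with no step-size decay. With $N$ observations, the iterates are asymptotically normal around the maximum likelihood estimator after $O(\log N)$ iterations. To leading order, their covariance is at most $(I_o^{-1}-I_c^{-1})/N$, where $I_o$ and $I_c$ are the observed and complete information matrices. This bound is sharp, does not depend on the sampler, and is within a factor of two of exact sampling. With reversible samplers and nondegenerate stationary points, the algorithm also escapes saddles and reaches a local maximizer from any initial parameter. The proofs adapt a projection-based Lyapunov function from weakly-coupled Markov decision processes.

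## 1 Introduction

Intractable posteriors are a central difficulty in learning latent variable models. *Stochastic EM* (Celeux and Diebolt, 1985) replaces the posterior expectation in EM by one posterior draw per observation. Nielsen (2000) showed that its iterates fluctuate around the maximum likelihood estimator (MLE) on the scale $N^{-1/2}$, and identified their normal limit.

Exact posterior draws are usually unavailable. A common substitute stores one latent variable per observation and applies a single Markov chain Monte Carlo (MCMC) transition to it before each parameter update. This is done in item factor analysis (Zhang, Chen and Liu, 2020) and in the unit-step phase of algorithms for mixed-effects models (Lavielle, 2014). A gradient variant is used to train latent rationales in language models (Phan et al., 2023). Guarantees for general samplers, however, rely on small steps or growing simulation effort. To our knowledge, it has remained open whether Nielsen's theory holds with one transition and a full M-step.

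Exact sampling makes the parameter a Markov chain of fixed dimension. With persistent samplers, the state also contains $N$ latent variables, each targeting its own posterior. They are coupled through a parameter that may move much faster than they mix.

**Our contribution.** We settle the question for uniformly mixing samplers, for both the full M-step and constant gradient steps.

- We prove asymptotic normality after $O(\log N)$ iterations, with a sharp covariance bound that is the same for all samplers (Theorem 1). The average of any diverging number of further iterates is asymptotically equivalent to the MLE.
- For multimodal likelihoods, the full M-step with reversible samplers selects a local maximizer in $O(\log N)$ iterations. The same limit law holds there (Theorem 2).
- With no assumption on the stationary points, the mean squared gradient over $T$ iterations is $O(1/T+d/N)$ in dimension $d$ (Proposition 1).

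**Technical novelty.** Zhang, Hong and Wang (2025) measure the deviation of $N$ distinct Markov chains from equilibrium by projecting it onto future expectations of a few features. They inflate the lag-$\ell$ projection by $\gamma^{-\ell}$ and take a supremum. Their function is built from one fixed kernel per chain. Our kernels are selected by a parameter that depends on all past noise, so we also take the supremum over *all future parameter sequences*. The resulting function contracts whichever parameter is selected, and its noise is still $O(N^{-1/2})$. We combine it with the EM free energy to obtain a drift inequality on every sample path. An exact energy identity for the linearized dynamics then gives the covariance bound.

**Related work.** Nielsen (2000) assumes exact draws, together with ergodicity and tightness conditions. Kim (2026) carries that limit over to importance resampling by letting the number of proposals grow with the sample size. Monte Carlo EM also uses growing simulation sizes (Fort and Moulines, 2003).

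Stochastic approximation EM (Delyon et al., 1999) permits a single MCMC transition when the step sizes vanish (Kuhn and Lavielle, 2004). Its finite-time analyses cap the step size using mixing-dependent constants (Karimi et al., 2019; Gruffaz et al., 2024). They do not cover a full M-step in general.

Particle gradient descent (Kuntz et al., 2023) uses constant steps and unadjusted Langevin kernels. Caprio et al. (2025) bound its error under joint strong log-concavity. Caprio and Johansen (2024) study a full M-step with one Langevin step, at the level of probability laws and hence without sampling noise. Neither analysis gives a limit law for the iterates.

**General notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For arrays $x=(x_i)_{i\le N}$ of signed measures and $g=(g_i)_{i\le N}$ of functions, let
$$\langle x,g\rangle=\frac1N\sum_i\int g_i\,dx_i.$$
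Operations on arrays act coordinatewise. Positive constants $C,c$ depend only on $d$ and the constants $K,\tau$ of Section 4, while $C_K$ depends only on $K$. Their values may change between occurrences.

## 2 Problem setup

Fix observations $y_1,\dots,y_N$, with $N\ge2$. All probabilities below refer to the randomness of the algorithm. Observation $i$ has a latent variable in a standard Borel space and a positive joint density $p_\theta(y_i,z)$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^d$. Define
$$f_i(\theta,z)=-\log p_\theta(y_i,z),\qquad L(\theta)=-\frac1N\sum_i\log p_\theta(y_i).$$
Let $\pi_{i,\theta}$ be the posterior for observation $i$. All derivatives are in $\theta$.

**Stationarity.** Let $R(\theta)$ be the distance from $-\nabla L(\theta)$ to the normal cone of $\Theta$ at $\theta$. In the interior, $R=\|\nabla L\|$.

**Information matrices.** At an interior stationary point $\hat\theta$, put $\hat\pi=\pi_{\hat\theta}$. Let $\sigma_i$ be $-\nabla f_i(\hat\theta,\cdot)$ minus its $\hat\pi_i$-mean. The complete, missing and observed information matrices are
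$$I_c=\langle\hat\pi,\nabla^2f(\hat\theta)\rangle,\qquad I_m=\langle\hat\pi,\sigma\sigma^\top\rangle,\qquad I_o=\nabla^2L(\hat\theta).$$
They satisfy $I_o=I_c-I_m$ (Louis, 1982).

## 3 Stochastic EM with persistent chains

For each $i$ and $\theta$, we are given a Markov kernel $P_{i,\theta}$ that leaves $\pi_{i,\theta}$ invariant.

**Algorithm 1.** Start from deterministic $\theta_0$ and $(Z_{i,0})_{i\le N}$. For $t=1,2,\dots$:

1. Draw $Z_{i,t}\sim P_{i,\theta_{t-1}}(Z_{i,t-1},\cdot)$, independently over $i$.
2. Form $Q_t(\theta)=\frac1N\sum_i f_i(\theta,Z_{i,t})$.
3. Apply one of the following updates, fixed throughout the run:
   - **(M)** $\theta_t=\arg\min_\Theta Q_t$;
   - **(G)** $\theta_t=\operatorname{Proj}_\Theta(\theta_{t-1}-\eta\nabla Q_t(\theta_{t-1}))$.

**System state.** Let $X_t=(\delta_{Z_{i,t}})_{i\le N}$, and let $\mathcal F_t$ be the history up to time $t$. We write
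$$w_t=X_t-\pi_{\theta_t},\qquad \epsilon_t=X_t-X_{t-1}P_{\theta_{t-1}},\qquad \Delta_t=\theta_t-\theta_{t-1}.$$

## 4 Main results and technical overview

Fix $K,\tau\ge1$ and weight functions $V_i\ge1$. Let $|g|_V$ be the infimum of those $b$ for which there are constants $\kappa_i$ with $|g_i-\kappa_i|\le bV_i$ for all $i$.

**Assumption 1 (samplers).** For all $g$ with $|g|_V<\infty$ and all $\theta,\theta',\omega_1,\dots,\omega_\ell\in\Theta$:

- (a) $|P_{\omega_1}\cdots P_{\omega_\ell}g|_V\le Ke^{-\ell/\tau}|g|_V$.
- (b) $|(P_\theta-P_{\theta'})g|\le K\|\theta-\theta'\|\,|g|_V\,V$ pointwise.
- (c) $P_\theta V^4\le(1-1/\tau)V^4+K^4/\tau$, and $\langle X_0,V^4\rangle\le K^4$.

Condition (a) holds with $V=1$ under a uniform one-step Doeblin condition. On unbounded spaces, it follows from (c) and uniform one-step minorization on sublevel sets of $V$, after enlarging $K$ and $\tau$. Indeed, all kernels then contract a common seminorm equivalent to $|\cdot|_V$ (Hairer and Mattingly, 2011).

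**Assumption 2 (model).** The diameter of $\Theta$ is at most $K$. Each $f_i(\cdot,z)$ has three continuous derivatives, with norms at most $KV_i(z)$. Derivatives may be taken under the integrals defining $p_\theta(y_i)$ and $\pi_{i,\theta}(g_i)$, for $|g|_V<\infty$. In addition:

- Under (M), the function $Q_t$ is $1/K$-strongly convex for every latent configuration.
- Under (G), its gradient is $1/\eta$-Lipschitz for every configuration, and $1/K\le\eta\le K$.

The step size is therefore unrelated to $\tau$. The marginal loss $L$ need not be convex.

**Assumption 3 (stationary points).** There is a set $\mathcal S$ of at most $K$ zeros of $\nabla L$, at distance at least $1/K$ from each other and from $\partial\Theta$. At each of them, all eigenvalues of $\nabla^2L$ have modulus at least $1/K$. Moreover, $\operatorname{dist}(\theta,\mathcal S)\le KR(\theta)$ on $\Theta$.

This quantifies the condition that all stationary points are interior and nondegenerate. We first treat a single stationary point, as when $\Theta$ is a small ball around a nondegenerate local MLE. Put $G=I_c^{-1}$ under (M), and $G=\eta I$ under (G). Limits are taken along instances with $N\to\infty$ and $K,\tau,d$ fixed.

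**Theorem 1.** *Suppose Assumptions 1–3 hold with $\mathcal S=\{\hat\theta\}$. The matrix $\Sigma$ defined in Lemma 4 satisfies*
$$0\preceq\Sigma\preceq I_o^{-1}-G. \tag{1}$$
*For all $t\ge C\log N$ and $T\ge1$:*

1. $\big\|N\,\mathbb E[(\theta_t-\hat\theta)(\theta_t-\hat\theta)^\top]-\Sigma\big\|\le CN^{-1/4}$.
2. $\mathbb E\big\|\frac1T\sum_{u=t+1}^{t+T}\theta_u-\hat\theta\big\|^2\le C\big(\frac1{NT}+\frac{\log^2N}{N^2}\big)$.
3. *If $\Sigma\to\Sigma_\infty$, then $\sqrt N(\theta_t-\hat\theta)\Rightarrow\mathcal N(0,\Sigma_\infty)$ along any such sequence of times.*

In a regular, well-specified model, the MLE has asymptotic covariance $I_o^{-1}/N$. By (1), the simulation noise of one iterate is asymptotically smaller than this statistical noise. By part 2, an average over $T\to\infty$ iterates inherits the efficiency of the MLE.

**Remark 1 (sharpness).** Consider (M) in coordinates where $I_c=I$, and write $J=I_m$. Suppose the sampler draws exactly with probability $p$ and otherwise stays put. Appendix C.2 shows that
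$$\Sigma=(2-p)\,J(I-J)^{-1}\big(2I-p(I-J)\big)^{-1}. \tag{2}$$
At $p=1$, this is Nielsen's simulation covariance $J(I-J^2)^{-1}$. As $p\to0$, it tends to $J(I-J)^{-1}$, which is the bound in (1). The two differ by the factor $I+J\preceq2I$. Thus (1) is sharp for every model covered, and no admissible sampler more than doubles the asymptotic covariance.

**Theorem 2.** *Suppose Assumptions 1–3 hold, the update is (M), and each $P_{i,\theta}$ is reversible. Let $t_1=\lceil C\log N\rceil$, and let $\hat\theta$ be the point of $\mathcal S$ nearest to $\theta_{t_1}$.*

1. *With probability $1-o(1)$, the point $\hat\theta$ is a local maximizer of the likelihood.*
2. *For any sequence of times $t\in[2t_1,N]$, we have $\theta_t-\hat\theta=O_P(N^{-1/2})$. An average of $T\to\infty$ consecutive iterates in this range equals $\hat\theta+o_P(N^{-1/2})$.*
3. *Conditionally on any value of $\hat\theta$ whose probability stays bounded away from zero, (1) and part 3 of Theorem 1 hold for these times.*

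**Proposition 1 (finite-time bound).** *Under Assumptions 1 and 2 alone, for every $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E R(\theta_t)^2\le C_K\Big(\frac{\tau^3}{T}+\frac{d\,\tau^5\log(2\tau)}{N}\Big).$$

The mixing time affects the burn-in and the remainder terms, and we have not optimized this dependence. Samplers that do not preserve the posterior, such as unadjusted Langevin kernels, are not covered.

### Technical overview

**The free energy.** Neal and Hinton (1998) view EM as descent on
$$F(\theta,q)=L(\theta)+\frac1N\sum_i\mathrm{KL}(q_i\,\|\,\pi_{i,\theta}).$$
Replacing $q$ by $qP_\theta$ never increases $F$, however slowly the sampler mixes. But the algorithm holds point masses, whose divergence from the posterior is of constant order or infinite even in equilibrium.

**Key challenge: comparing samples with laws.** We propagate auxiliary laws $q_t$ using the realized parameters. These are not the conditional laws of the samples, because the parameters carry information about the samples. We control the difference with
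$$h(x)=\sup_{g\in\mathcal G}\ \sup_{\ell\ge0}\ \sup_{\omega\in\Theta^\ell}\ \gamma^{-\ell}\,\big|\langle x,P_{\omega_1}\cdots P_{\omega_\ell}g\rangle\big|,\qquad\gamma=e^{-1/(2\tau)}, \tag{3}$$
where $\mathcal G$ contains the complete-data scores. The entropy of $\Theta^\ell$ grows linearly in $\ell$, while the weighted features shrink geometrically. The additional supremum therefore costs no factor that grows with $N$.

## A Proof of main result (Theorem 1)

We state four lemmas and deduce the theorem. The lemmas are proved in Appendices B and C.

**Preliminary bounds.** Put $\bar V_t=\langle X_t,V^4\rangle$. Assumption 1(c) gives
$$\mathbb E\bar V_t\le K^4,\qquad \pi_{i,\theta}(V_i^4)\le K^4,\qquad P_\theta V^p\le C_KV^p\quad(1\le p\le4).$$
For the middle bound, use $\pi(V^4\wedge m)\le\pi((P^nV^4)\wedge m)$, then let $n\to\infty$ and $m\to\infty$.

Differentiating under the integral gives
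$$\nabla L(\theta)=\langle\pi_\theta,\nabla f(\theta)\rangle,\qquad \nabla\pi_{i,\theta}(g_i)=-\operatorname{Cov}_{\pi_{i,\theta}}(\nabla f_i,g_i).$$
Differentiate again and use the moment bounds. The first three derivatives of $L$ are bounded by $C_K$, and the first two derivatives of $\langle\pi_\theta,g\rangle$ are bounded by $C_K|g|_V$.

**The Lyapunov functions.** Let $\mathcal G_0=\{a^\top\nabla f(\theta):\|a\|\le1,\ \theta\in\Theta\}$. For $\Lambda\ge2$, call a deterministic set $\mathcal G\supseteq\mathcal G_0$ a *$\Lambda$-family* if:

- every $g\in\mathcal G$ has $|g|_V\le K$;
- for every $r\in(0,1]$, at most $(\Lambda/r)^{2d}$ balls of $|\cdot|_V$-radius $r$ cover $\mathcal G$.

The set $\mathcal G_0$ is a $C_K$-family. For any $\Lambda$-family, (3) is a seminorm on arrays of zero-mass measures that integrate $V$. Define
$$H_t=h(w_t),\qquad \xi_t=h(\epsilon_t),\qquad D_t=\big(R(\theta_t)^2+H_t^2\big)^{1/2}.$$

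**Lemma 1.** *For all $\theta,\theta'\in\Theta$,*
$$h(xP_\theta)\le\gamma h(x),\qquad h(x)\le K^2\langle|x|,V\rangle,\qquad h(\pi_\theta-\pi_{\theta'})\le C_K\|\theta-\theta'\|.$$
*Moreover, $\|\xi_t\|_4^2\le C_K\,d\,(\tau\log(2\tau)+\log\Lambda)/N$ for all $t\ge1$.*

**Lemma 2 (drift).** *There are constants $\alpha=1/(C_K\tau^2)$ and $\beta=C_K\tau$, and an adapted process $U_t$, such that on every path*
$$L(\theta_t)+\alpha D_t^2\le U_t\le L(\theta_t)+\beta D_t^2,\qquad U_{t+1}\le U_t-\alpha D_t^2+\beta\tau\xi_{t+1}^2.$$

**Linearization.** Fix $\hat\theta\in\mathcal S$. Write $\vartheta_t=\theta_t-\hat\theta$, $x_t=X_t-\hat\pi$ and $\hat P=P_{\hat\theta}$. Call $\psi$ *centered* if $\hat\pi_i(\psi_i)=0$ for all $i$. Define
$$Bb=b^\top\sigma,\qquad B^*\psi=\langle\hat\pi,\sigma\psi\rangle,\qquad \|\psi\|_\pi^2=\langle\hat\pi,\psi^2\rangle,\qquad v(\psi)=\|\psi\|_\pi^2-\|\hat P\psi\|_\pi^2.$$
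Then $B^*B=I_m$, and $v\ge0$ by Jensen's inequality. Finally, let
$$\Gamma_t=N^{-1/2}+\|\vartheta_t\|+H_t.$$

**Lemma 3.** *Let $\psi$ be deterministic and centered, with $|\psi|\le V$. There is a $C\sqrt N$-family for which $|\langle x_t,\psi\rangle|\le C\Gamma_t$ and the following hold on every path, for $t\ge1$:*

- (i) $\langle x_t,\psi\rangle=\langle x_{t-1},\hat P\psi\rangle+\vartheta_{t-1}^\top B^*(\psi-\hat P\psi)+\langle\epsilon_t,\psi\rangle+O(\Gamma_{t-1}^2)$.
- (ii) $\vartheta_t=\vartheta_{t-1}+G(\langle x_t,\sigma\rangle-I_c\vartheta_{t-1})+O(\Gamma_{t-1}^2+\Gamma_t^2)$.
- (iii) $N\operatorname{Var}(\langle\epsilon_t,\psi\rangle\mid\mathcal F_{t-1})=v(\psi)+O\big(N^{1/6}\Gamma_{t-1}\bar V_{t-1}^{1/2}+N^{-1/3}\bar V_{t-1}\big)$.

*The implied constants depend only on $K,\tau,d$.*

To trace the noise backward in time, fix a unit vector $a$. Set $a_0=a$ and $\phi_0=0$, and define
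$$b_k=G(a_k-B^*\phi_k),\quad \psi_k=\phi_k+Bb_k,\quad a_{k+1}=a_k-I_ob_k,\quad \phi_{k+1}=\hat P\psi_k. \tag{4}$$
These functions are centered and depend linearly on $a$.

**Lemma 4.** *If $I_o\succeq I/K$, then $\|a_k\|+\|b_k\|\le Ce^{-ck}$ and $|\phi_k|+|\psi_k|\le Ce^{-ck}V$. The symmetric matrix defined by $a^\top\Sigma a=\sum_{k\ge0}v(\psi_k)$ satisfies (1).*

**Contraction in a basin.** Let $\hat\theta\in\mathcal S$ be a local minimizer of $L$. Call $\Theta'\subseteq\Theta$ a *basin* if $L(\theta)\ge L(\hat\theta)$ and $\|\theta-\hat\theta\|\le KR(\theta)$ on $\Theta'$. When $\theta_t\in\Theta'$, Lemma 2 and the Hessian bound give
$$\alpha D_t^2\le U_t-L(\hat\theta)\le CD_t^2,\qquad U_{t+1}-L(\hat\theta)\le(1-c)\big(U_t-L(\hat\theta)\big)+C\xi_{t+1}^2. \tag{5}$$
Fix a deterministic time $t_1$, and let $\Omega_t$ be the event that $\theta_{t_1},\dots,\theta_t\in\Theta'$. Lemma 1 gives $\|D_{t_1}\|_4\le C$. Iterating (5) in $L^2$ shows, for every $\Lambda$-family, that
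$$\|\Gamma_t\mathbf 1_{\Omega_t}\|_4^2\le C\,\frac{\log\Lambda}{N}\qquad(t\ge t_1+C\log N). \tag{6}$$

In Theorem 1, the point $\hat\theta$ minimizes $L$ on $\Theta$, since any minimizer has $R=0$. We take $\Theta'=\Theta$ and $t_1=0$, so $\Omega_t$ always holds. We keep the indicator for use in Appendix D.

**Martingale representation.** Define $Y_{t,k}=(a_k-B^*\phi_k)^\top\vartheta_t+\langle x_t,\phi_k\rangle$, so that $Y_{t,0}=a^\top\vartheta_t$. Since $I_c=I_o+B^*B$, (4) gives
$$a_k-B^*\phi_k-I_cb_k=a_{k+1}-B^*\psi_k.$$
Apply Lemma 3 to $\psi_k/(Ce^{-ck})$. Using (ii) and then (i),
$$Y_{t,k}\approx(a_{k+1}-B^*\psi_k)^\top\vartheta_{t-1}+\langle x_t,\psi_k\rangle\approx Y_{t-1,k+1}+\langle\epsilon_t,\psi_k\rangle.$$
Each $\approx$ has error at most $Ce^{-ck}(\Gamma_{t-1}^2+\Gamma_t^2)$. The family defining $\Gamma$ depends on $k$, but (6) holds uniformly over these families.

Choose $n=\lceil C\log N\rceil$ so that $\|Y_{t-n,n}\|_2\le C/N$, using Lemma 4. Put $M_t=\sum_{k<n}\langle\epsilon_{t-k},\psi_k\rangle$. For $t\ge t_1+C\log N$, with a larger $C$, telescoping gives
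$$\|(a^\top\vartheta_t-M_t)\mathbf 1_{\Omega_t}\|_2\le C\,\frac{\log N}{N}. \tag{7}$$
Lemma 3(iii), (6) and the Cauchy–Schwarz inequality give
$$\mathbb E\Big[\mathbf 1_{\Omega_t}\Big|\sum_{k<n}N\operatorname{Var}(\langle\epsilon_{t-k},\psi_k\rangle\mid\mathcal F_{t-k-1})-a^\top\Sigma a\Big|\Big]\le CN^{-1/3}\sqrt{\log N}. \tag{8}$$

**Completing the proof.** Lemma 4 gives (1). The terms of $M_t$ are orthogonal, so (7) and (8) prove part 1.

For each $k$, orthogonality also gives
$$\Big\|\frac1T\sum_{u=t+1}^{t+T}\langle\epsilon_{u-k},\psi_k\rangle\Big\|_2\le\frac{Ce^{-ck}}{\sqrt{NT}}.$$
Summing over $k$ and using (7) proves part 2.

For part 3, write $\sqrt N M_t$ as a sum of martingale differences, ordered first by time and then by observation. By (8), the sum of their conditional variances tends to $a^\top\Sigma_\infty a$ in probability. Their fourth moments sum to at most $C/N$, which implies the Lindeberg condition. These are the two hypotheses of the martingale central limit theorem (Billingsley, 1995, Theorem 35.12). Equation (7) and the Cramér–Wold device finish the proof. ∎

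## B Proofs for the Lyapunov functions

### B.1 Proof of Lemma 1

Applying $P_\theta$ to $x$ prepends $\theta$ to the sequence $\omega$ in (3), which proves the contraction. This is also the mechanism of the norm of Rota and Strang (1960).

Let $\mathcal H$ consist of $0$ and all features $\gamma^{-\ell}P_{\omega_1}\cdots P_{\omega_\ell}g$. By Assumption 1(a), a feature of lag $\ell$ has seminorm at most $K^2\gamma^\ell$. Together with the preliminary bounds, this proves the next two inequalities.

We now cover $\mathcal H$ at radius $r\le K^2$. Features with $\ell>2\tau\log(K^2/r)$ lie within $r$ of zero. Every feature is $K$-Lipschitz in $g$. Changing one kernel at a time shows that it is Lipschitz in $\omega$, for the metric $\max_j\|\omega_j-\omega_j'\|$, with constant
$$K^4\ell\gamma^{\ell-2}\le2K^4\tau.$$
The covering number $\mathsf N(r)$ of $\mathcal H$ therefore satisfies
$$\log\mathsf N(r)\le C_Kd\,\big[\tau\log(2K^2/r)\log(C_K\tau/r)+\log(C_K\Lambda/r)\big].$$
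In particular, $\mathcal H$ is separable, so the suprema are measurable.

Given $\mathcal F_{t-1}$, let $Z'_i$ be independent copies of $Z_{i,t}$, and let $\varsigma_i$ be independent random signs. Symmetrization gives
$$\|\xi_t\|_4\le\Big\|\sup_{\varphi\in\mathcal H}\Big|\frac1N\sum_i\varsigma_i\big(\varphi_i(Z_{i,t})-\varphi_i(Z'_i)\big)\Big|\Big\|_4.$$
Put $W^2=\frac1N\sum_i(V_i(Z_{i,t})+V_i(Z'_i))^2$, so that $\|W\|_4\le2K$. Given the samples, the process has sub-Gaussian increments for the metric $WN^{-1/2}|\varphi-\varphi'|_V$.

Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.5) bounds the conditional $L^4$ norm of its supremum by a universal multiple of
$$WN^{-1/2}\int_0^{K^2}\sqrt{\log(2\mathsf N(r))}\,dr.$$
The integral is at most $C_K\sqrt{d(\tau\log(2\tau)+\log\Lambda)}$. ∎

### B.2 Proof of Lemma 2

Suppose nonnegative sequences satisfy $A_t\le\gamma A_{t-1}+E_t$. Convexity gives $A_t^2\le\gamma A_{t-1}^2+E_t^2/(1-\gamma)$. Since $1/(1-\gamma)\le3\tau$,
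$$\sum_{t=s}^TA_t^2\le3\tau A_s^2+9\tau^2\sum_{t=s+1}^TE_t^2. \tag{9}$$

**The parameter update.** Both updates satisfy
$$Q_t(\theta_t)-Q_t(\theta_{t-1})\le-\frac{\|\Delta_t\|^2}{2K},\qquad R(\theta_t)\le H_t+2K\|\Delta_t\|. \tag{10}$$
Under (M), the vector $-\nabla Q_t(\theta_t)$ lies in the normal cone at $\theta_t$, and strong convexity gives the first bound. Under (G), the vector $-\nabla Q_t(\theta_{t-1})-\Delta_t/\eta$ lies in that cone, and smoothness gives the first bound.

In either case, $-\nabla Q_t(\theta_t)$ is within $2K\|\Delta_t\|$ of the cone. The second bound follows because $\nabla Q_t(\theta_t)-\nabla L(\theta_t)=\langle w_t,\nabla f(\theta_t)\rangle$ has norm at most $H_t$.

**Descent over a window.** Fix a path and a time $s$. Set $q_s=\pi_{\theta_s}$ and $q_t=q_{t-1}P_{\theta_{t-1}}$ for $t>s$. By Lemma 1, the quantity $A_t=h(X_t-q_t)$ satisfies
$$A_s=H_s,\qquad A_t\le\gamma A_{t-1}+\xi_t.$$
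The log-ratio of any two posteriors is bounded by a multiple of $V$, which each $q_t$ integrates. All free energies below are therefore finite, by induction, and
$$F(\theta',q_t)-F(\theta,q_t)=\langle q_t,f(\theta')-f(\theta)\rangle.$$
The data processing inequality gives $F(\theta_{t-1},q_t)\le F(\theta_{t-1},q_{t-1})$. Integrating the gradient along $\Delta_t$ gives
$$|\langle X_t-q_t,f(\theta_t)-f(\theta_{t-1})\rangle|\le A_t\|\Delta_t\|.$$
Together with (10), these imply
$$F(\theta_t,q_t)-F(\theta_{t-1},q_{t-1})\le-\frac{\|\Delta_t\|^2}{2K}+A_t\|\Delta_t\|\le-\frac{\|\Delta_t\|^2}{4K}+KA_t^2.$$
We have $F(\theta_s,q_s)=L(\theta_s)$ and $F(\theta_T,q_T)\ge L(\theta_T)$. Summing and applying (9) yields
$$L(\theta_T)+\frac1{4K}\sum_{t=s+1}^T\|\Delta_t\|^2\le L(\theta_s)+3K\tau H_s^2+9K\tau^2\sum_{t=s+1}^T\xi_t^2. \tag{11}$$

**Tracking the posteriors.** Invariance gives
$$w_t=w_{t-1}P_{\theta_{t-1}}+\epsilon_t+\pi_{\theta_{t-1}}-\pi_{\theta_t}.$$
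Hence $H_t\le\gamma H_{t-1}+\xi_t+C_K\|\Delta_t\|$. By (9) and (10),
$$\sum_{t=s+1}^TD_t^2\le C_K\tau H_s^2+C_K\tau^2\sum_{t=s+1}^T\big(\xi_t^2+\|\Delta_t\|^2\big).$$
Multiply by a small enough $\alpha=1/(C_K\tau^2)$ and add (11). For a suitable $\beta=C_K\tau$ and all $T\ge s$,
$$L(\theta_T)+\alpha\sum_{t=s}^TD_t^2\le L(\theta_s)+\beta D_s^2+\beta\tau\sum_{t=s+1}^T\xi_t^2. \tag{12}$$

**From windows to one step.** Following the required-supply construction of Willems (1972), define
$$U_t=\min_{0\le s\le t}\Big\{L(\theta_s)+\beta D_s^2+\sum_{u=s}^{t-1}\big(\beta\tau\xi_{u+1}^2-\alpha D_u^2\big)\Big\}.$$
Inequality (12) gives the lower bound on $U_t$, and the choice $s=t$ gives the upper bound. Restricting the minimum defining $U_{t+1}$ to $s\le t$ gives the drift inequality. ∎

## C Proofs for the linearized dynamics

### C.1 Proof of Lemma 3

Put $n_\theta=\|\theta-\hat\theta\|+N^{-1/2}$, $m=N^{1/6}$ and $\chi_\theta=P_\theta\psi^2-(P_\theta\psi)^2$. Note that $0\le\chi_\theta\le2K^2V^2$. For $\theta\in\Theta$ and $\|a\|\le1$, add to $\mathcal G_0$ the features
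$$\psi,\qquad\frac{\chi_{\hat\theta}\mathbf 1\{V\le m\}}{2Km},\qquad\frac{(P_\theta-\hat P)\psi}{n_\theta},\qquad\frac{a^\top(\nabla f(\theta)-\nabla f(\hat\theta))}{n_\theta}.$$
Each has seminorm at most $K$ and is $C\sqrt N$-Lipschitz in $(\theta,a)$. The result is a $C\sqrt N$-family. Every member satisfies $|\langle x_t,g\rangle|\le H_t+C\|\vartheta_t\|\le C\Gamma_t$. Also, $n_{\theta_t}\le\Gamma_t$.

**Part (i).** With $\theta=\theta_{t-1}$, invariance of $\pi_\theta$ gives
$$\langle x_t-\epsilon_t,\psi\rangle=\langle x_{t-1},\hat P\psi\rangle+\langle x_{t-1},(P_\theta-\hat P)\psi\rangle+\langle\pi_\theta-\hat\pi,\psi-P_\theta\psi\rangle.$$
The middle term is at most $Cn_\theta\Gamma_{t-1}$ in absolute value. By Taylor expansion and Assumption 1(b), the last term is $\vartheta_{t-1}^\top B^*(\psi-\hat P\psi)+O(\|\vartheta_{t-1}\|^2)$.

**Part (ii).** Since $\langle\hat\pi,\nabla f(\hat\theta)\rangle=0$, every $\theta\in\Theta$ satisfies
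$$\nabla Q_t(\theta)=I_c(\theta-\hat\theta)-\langle x_t,\sigma\rangle+O(n_\theta^2+n_\theta\Gamma_t).$$
If $\theta_t$ is interior, substitute this into $\nabla Q_t(\theta_t)=0$ under (M), or into $\Delta_t=-\eta\nabla Q_t(\theta_{t-1})$ under (G). In both cases $\|G\|\le K$, and (ii) follows.

If $\theta_t$ is on the boundary, then $\Gamma_t\ge1/K$. Each linear term in (ii) is $O(\Gamma_{t-1}+\Gamma_t)$, so it is absorbed by the remainder.

**Part (iii).** The left side equals $\langle X_{t-1},\chi_{\theta_{t-1}}\rangle$, while $v(\psi)=\langle\hat\pi,\chi_{\hat\theta}\rangle$. Split $\psi^2$ according to whether $V\le m$. The two pieces are bounded by $mV$ and $V^4/m^2$. Assumptions 1(b) and 1(c) then give
$$|\chi_\theta-\chi_{\hat\theta}|\le C\big(m\|\theta-\hat\theta\|V^2+V^4/m^2\big).$$
The same split of $\chi_{\hat\theta}$ gives
$$|\langle x_{t-1},\chi_{\hat\theta}\rangle|\le C\big(m\Gamma_{t-1}+\bar V_{t-1}/m^2\big).$$
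Combine these using $1\le\langle X_{t-1},V^2\rangle\le\bar V_{t-1}^{1/2}$. ∎

### C.2 Proof of Lemma 4

Let $\mathcal E_k=a_k^\top I_o^{-1}a_k+\|\phi_k\|_\pi^2\ge0$. From (4),
$$a_{k+1}^\top I_o^{-1}a_{k+1}=a_k^\top I_o^{-1}a_k-2b_k^\top a_k+b_k^\top I_ob_k,$$
$$\|\phi_{k+1}\|_\pi^2+v(\psi_k)=\|\phi_k\|_\pi^2+2b_k^\top B^*\phi_k+b_k^\top I_mb_k.$$
Adding these and using $a_k-B^*\phi_k=G^{-1}b_k$ gives
$$\mathcal E_k-\mathcal E_{k+1}=v(\psi_k)+b_k^\top(2G^{-1}-I_c)b_k. \tag{13}$$
Under either update, Assumption 2 gives $2G^{-1}-I_c\succeq G^{-1}\succeq I/K$. Therefore $\sum_{j\ge k}\|b_j\|^2\le K\mathcal E_k$.

Put $\rho_k=\sum_{j\le k}\gamma^{k-j}\|b_j\|$. Since $\phi_k=\sum_{j<k}\hat P^{k-j}Bb_j$, Assumption 1(a) gives $|\phi_k|_V+|\psi_k|_V\le C\rho_k$. A centered $\phi$ satisfies $|\phi|\le(1+K)|\phi|_VV$. Hence $\|a_k\|\le C\rho_k$ and $\mathcal E_k\le C\rho_k^2$.

Applying (9) to $\rho_k=\gamma\rho_{k-1}+\|b_k\|$ now gives
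$$\sum_{j\ge k}\rho_j^2\le C\rho_k^2.$$
These tail sums thus shrink by a factor $1-1/C$ at each step, which proves the exponential bounds.

Finally, sum (13) over $k$. Among the terms in $b_k$, keep only the one with $b_0=Ga$. This gives $a^\top\Sigma a\le a^\top(I_o^{-1}-G)a$. ∎

**Derivation of (2).** The sampler in Remark 1 satisfies Assumption 1 with $\tau=1/p$, after enlarging $K$. It multiplies centered functions by $1-p$. With $G=I_c=I$, (4) gives $a_{k+1}=B^*\psi_k$, and hence
$$\psi_k=B\big(I-p(I-J)\big)^ka.$$
Since $v(\psi_k)=p(2-p)\|\psi_k\|_\pi^2$, summing the geometric series gives (2).

## D Proof of Theorem 2

Call a point of $\mathcal S$ a *saddle* if its Hessian has a negative eigenvalue. We show that sampling noise excites an unstable direction at each saddle, in the spirit of Pemantle (1990). Throughout, $N$ is sufficiently large.

**An unstable feature.** At a saddle, define
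$$A(\lambda)=I_o+(1-\lambda)\sum_{j\ge0}\lambda^jB^*\hat P^jB,\qquad\lambda\in[0,1].$$
This matrix is symmetric by reversibility, and $C$-Lipschitz in $\lambda$ by mixing. We have $A(0)=I_c\succeq I/K$, while $A(1)=I_o$ has an eigenvalue at most $-1/K$. Thus $A(\lambda)b=0$ for some unit vector $b$ and some $\lambda\in[c,1-c]$.

Set $\psi=\sum_{j\ge0}\lambda^j\hat P^jBb$. Then $|\psi|\le CV$ and
$$\lambda\hat P\psi=\psi-Bb,\qquad(1-\lambda)B^*\psi=-I_ob,\qquad\lambda B^*(\psi-\hat P\psi)=I_cb.$$
The middle identity gives $\|\psi\|_\pi\ge c$. Self-adjointness makes the sequence $\|\hat P^j\psi\|_\pi$ log-convex, and mixing bounds it by $Ce^{-j/\tau}$. Consequently $\|\hat P\psi\|_\pi\le e^{-1/\tau}\|\psi\|_\pi$, so $v(\psi)\ge c$.

Use the union, over all saddles, of the families that Lemma 3 provides for $\psi/C$. This is again a $C\sqrt N$-family, and enlarging a family preserves Lemma 3. Put $S_t=\sqrt N\langle x_t,\psi\rangle$ and $\zeta_t=\sqrt N\langle\epsilon_t,\psi\rangle$. Parts (i) and (ii), with the identities above, give
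$$S_{t+1}=\lambda^{-1}S_t+\zeta_{t+1}+O\big(\sqrt N(\Gamma_{t-1}^2+\Gamma_t^2)\big). \tag{14}$$

**Small steps and small noise.** By (10) and convexity,
$$\frac{\|\Delta_{t+1}\|^2}{2K}\le-\nabla Q_{t+1}(\theta_t)^\top\Delta_{t+1}\le\big(R(\theta_t)+H_t+\xi_{t+1}\big)\|\Delta_{t+1}\|.$$
The last step uses $X_{t+1}-\pi_{\theta_t}=w_tP_{\theta_t}+\epsilon_{t+1}$. Hence
$$\|\Delta_{t+1}\|\le C(D_t+\xi_{t+1}). \tag{15}$$

Let $T_*=\lceil\log^2N\rceil$. By Lemma 1 and Markov's inequality, the following event $\mathcal A$ has probability $1-o(1)$:
$$\sum_{t\le T_*}\xi_t^2\le N^{-9/10},\qquad\max_{t\le T_*}\bar V_t\le N^{1/6},\qquad\max_{t\le N}\xi_t\le N^{-1/8}.$$
Call a time $t<T_*$ *quiet* if $D_t\le N^{-2/5}$. Assign each quiet time to the point of $\mathcal S$ nearest to $\theta_t$.

**Few times are not quiet.** On $\mathcal A$, the sequence $\tilde U_t=U_t-\beta\tau\sum_{u\le t}\xi_u^2$ stays in an interval of length $C$ up to time $T_*$. It decreases by at least $\alpha D_t^2$ at step $t$.

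Let $\delta(r)=N^{-4/5}+\operatorname{dist}(r,L(\mathcal S))$. If $t$ is not quiet, Assumption 3 and Lemma 2 give $\delta(\tilde U_t)\le CD_t^2$. Since $\delta$ is 1-Lipschitz,
$$\int_{\tilde U_{t+1}}^{\tilde U_t}\frac{dr}{\delta(r)}\ge c.$$
The integral over the whole interval is at most $C\log N$. Thus at most $C\log N$ times before $T_*$ are not quiet.

**Each saddle is left quickly.** Fix a saddle, and let $s$ be its first quiet time. This is a stopping time. Choose $n=\lceil C\log N\rceil$ with $\lambda^n\le N^{-1/3}$.

Consider the event that $\mathcal A$ holds, $s+n+1\le T_*$, and $D_t\le N^{-1/3}$ for all $t\in[s,s+n+1]$. By (15), the nearest stationary point does not change during this period, so $\Gamma_t\le CN^{-1/3}$. Unrolling (14) and using $|S_{s+n+1}|\le CN^{1/6}$ gives
$$\Big|S_{s+1}+\sum_{j=1}^n\lambda^j\zeta_{s+1+j}\Big|\le CN^{-1/6}. \tag{16}$$

We show that this event is unlikely. Suppose $\Gamma_t\le CN^{-1/3}$ and $\bar V_t\le N^{1/6}$. Given $\mathcal F_t$, the variable $\zeta_{t+1}$ is a sum of independent centered terms whose absolute third moments sum to at most $CN^{-1/3}$. By Lemma 3(iii), its variance is $v(\psi)+O(N^{-1/12})$. The Berry–Esseen theorem puts its conditional law within Kolmogorov distance $CN^{-1/12}$ of $\mathcal N(0,v(\psi))$.

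At all other times, replace $\zeta_{t+1}$ by an independent variable with this normal law. This changes nothing on the event considered.

Now condition on $\mathcal F_{s+1}$. Replace the $n$ increments in (16) by independent normals, one at a time, starting from the last. Each replacement changes the probability of (16) by at most $CN^{-1/12}$. The final sum is normal with variance at least $\lambda^2v(\psi)\ge c$. The event considered therefore has probability at most
$$CnN^{-1/12}+CN^{-1/6}=o(1).$$

**A saddle is not revisited.** Let $L_\circ$ be the value of $L$ at this saddle. Suppose $D_t>N^{-1/3}$ for some $t\ge s$. On $\mathcal A$, every $u\in(t,T_*]$ satisfies
$$L(\theta_u)\le U_u\le L_\circ+CN^{-4/5}-\alpha N^{-2/3}.$$
A quiet time assigned to the saddle would have $L(\theta_u)\ge L_\circ-CN^{-4/5}$, which is impossible.

With probability $1-o(1)$, each saddle thus has at most $n+2$ quiet times. There are at most $K$ saddles, and at most $C\log N$ times are not quiet. Hence some quiet time $s'\le C\log N$ is assigned to a local minimizer of $L$.

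**The algorithm stays there.** A ball $\Theta'$ of small constant radius around this minimizer is a basin. Suppose $\theta_{s'},\dots,\theta_t\in\Theta'$ with $t<N$. On $\mathcal A$, (5) gives
$$D_t^2\le C(N^{-4/5}+N^{-1/4}).$$
Then (15) gives $\theta_{t+1}\in\Theta'$. By induction, the iterates stay in $\Theta'$ until time $N$. Taking the constant in $t_1$ large enough proves part 1.

It also follows that, with probability $1-o(1)$, the event $\Omega_N$ of Appendix A holds for one of the at most $K$ local minimizers. For each of them, (7) holds for $t\ge2t_1$. Together with the orthogonality bounds in Appendix A, this proves part 2.

Finally, the selected point is $\mathcal F_{t_1}$-measurable. Conditioning on a value with probability bounded below preserves the martingale property after $t_1$. It changes the moment bounds by a bounded factor, and $\Omega_N$ still has probability $1-o(1)$. Equations (7) and (8) and the martingale central limit theorem then give part 3, with (1) supplied by Lemma 4. ∎

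## E Proof of Proposition 1

Take $\mathcal G=\mathcal G_0$. Summing the drift inequality in Lemma 2 gives
$$\alpha\sum_{t<T}\mathbb E D_t^2\le U_0-\min_\Theta L+\beta\tau\sum_{t=1}^T\mathbb E\xi_t^2.$$
We have $D_0\le C_K$, so $U_0-\min_\Theta L\le C_K\tau$. Lemma 1 gives $\mathbb E\xi_t^2\le C_Kd\,\tau\log(2\tau)/N$. Dividing by $\alpha T$ and using $R(\theta_t)\le D_t$ proves the bound. ∎
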